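# Minimax uniform rates and simultaneous confidence bands in functional single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the functional single-index model (FSiM) with several predictors, recorded without noise at $m$ or more points for each of $n$ subjects. The slopes and the link have Hölder smoothness at least two, and the errors have bounded conditional fourth moments. The predictors have an unknown law that is sub-exponential, polynomially ill-posed and nondegenerate. We determine the minimax sup-norm rate of every slope function, jointly in $n$ and $m$ and up to constants. We do the same for the link on a compact interval where the index density is bounded above and below. Both rates contain a term caused by the unit-norm constraint, through which one very smooth predictor can slow the estimation of all the other functions. Under undersmoothing, dense sampling and two-sided variance bounds, we obtain asymptotically exact simultaneous confidence bands for the slopes. We also show that the slope rate stated by Ma (2016) cannot be attained by any estimator. Our estimators use the smoothness and ill-posedness parameters and start from an exhaustive search.

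**Keywords** Single-index models · Functional data analysis · Ill-posed inverse problems · Minimax rates · B splines · Confidence bands

## 1 Introduction

Let $Y$ be a scalar response and let $X=(X_1,\ldots,X_p)^{\mathrm T}$ be a vector of random curves on $\mathcal T=[0,1]$. The functional single-index model (FSiM) is
$$
Y=g(U)+\varepsilon,\qquad U=\int_{\mathcal T}\beta(t)^{\mathrm T}X(t)\,\mathrm dt,\qquad \sum_{k=1}^p\int_{\mathcal T}\beta_k^2(t)\,\mathrm dt=1, \tag{1}
$$
where the link $g$ and the slopes $\beta_1,\ldots,\beta_p$ are unknown.

Even for a linear link, recovering the slope is an ill-posed inverse problem. In that case Hall and Horowitz (2007) found the minimax $L_2$ rate, and Yan and Yao (2026) obtained minimax rates for discretely and noisily observed curves. Confidence bands for linear models were constructed by Imaizumi and Kato (2019) and Dette and Tang (2021). For the related problem of instrumental regression, Chen and Christensen (2018) found the optimal sup-norm rate.

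For an unknown link, Chen et al. (2011) proved a polynomial rate for the regression function. Optimal $L_2$ rates for the direction of $\beta$ were obtained for Gaussian predictors by Balasubramanian et al. (2022) and Gupta et al. (2024), and under linearity and coverage conditions by Chen et al. (2023). Huang and Wang (2022) proved minimax optimality of a principal component estimator of the slope and gave uniform and mean squared rates for the link. Jiang et al. (2020) studied efficient spline estimation in a related model.

The closest work is Ma (2016), who considered (1) with discretely observed curves. When the slopes and the link have $\alpha$ continuous derivatives, Theorem 1 of that paper states that a spline estimator of $\beta_k$ has uniform error $O_p\{(J\log n/n)^{1/2}\}$, where the number $J$ of basis functions may exceed $n^{1/(2\alpha+1)}$ by a slowly growing factor. Asymptotic normality, a uniform rate for the link and confidence bands are stated as well. This slope rate makes no allowance for ill-posedness, and Proposition 2 below shows that it is unattainable. We know of no other determination of the minimax sup-norm rate for the slopes in (1).

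In this paper, we determine that rate. Let $\alpha\ge2$ and $\gamma\ge2$ be the smoothness of the slopes and of the link. Let $s_k$ be the degree of ill-posedness of $X_k$, put $s=\max_k s_k$, and let $m^{-r}$ be the order of the quadrature error, where $1/2<r\le\min_k s_k$. Define
$$
\rho=n^{-4\alpha/(4\alpha+4s+1)}+m^{-2r\alpha/(\alpha+s)}, \tag{2}
$$
$$
R_k=\Big(\frac{\log n}{n}+m^{-2r}\Big)^{\alpha/(2\alpha+2s_k+1)}+\rho,\qquad 1\le k\le p, \tag{3}
$$
$$
R_0=\Big(\frac{\log n}{n}\Big)^{\gamma/(2\gamma+1)}+m^{-r}\log m+\rho. \tag{4}
$$
Under Conditions (C1)–(C6) of Sect. 2, the minimax sup-norm rate is $R_k$ for $\beta_k$ and $R_0$ for $g$. The upper and lower bounds agree up to constants for every relation between $n$ and $m$. The predictors need not be Gaussian or satisfy a linearity condition, and the link need not be monotone. We assume no eigenvalue gaps, no smoothness of $E(X\mid U)$ and no consistent starting value. Under the further conditions of Theorem 3, we prove asymptotic normality and uniform validity of confidence bands with estimated variances and critical values.

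Several of our tools are borrowed. The first term of $\rho$ is the rate for quadratic functionals in inverse problems (Butucea and Meziani 2011; Kroll 2019), and bias correction of such functionals goes back at least to Bickel and Ritov (1988). Smoothing an undersmoothed series fit a second time is familiar from additive models (Horowitz and Mammen 2004). We also use the minmax median-of-means principle (Lecué and Lerasle 2020), the small-ball method (Koltchinskii and Mendelson 2015), and Gaussian coupling of series estimators (Belloni et al. 2015). The main new step is a Gaussian expansion of the whole vector of slopes, in the prediction norm, whose remainder is $o_p(n^{-1/2})+O_p(m^{-r})$.

Section 2 lists the conditions and proves a quantitative form of identifiability. Section 3 defines the estimators and states the results. Section 4 gives examples, and Sect. 5 discusses limitations. The remaining proofs are in the Appendix.

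## 2 Model identifiability

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L_2(\mathcal T)$ inner product and norm. For a random variable $\xi$, let $\|\xi\|_P=(E\xi^2)^{1/2}$ and $\|\xi\|_\psi=\inf\{c>0:Ee^{|\xi|/c}\le2\}$. The prediction norm is $\|h\|_\Gamma=\|\langle h,X\rangle\|_P$.

The Hölder space $C^a$ consists of functions with bounded derivatives up to order $l=\lceil a\rceil-1$, the last being $(a-l)$-Hölder. The Sobolev space $H^a$ consists of restrictions to $\mathcal T$ of elements of $H^a(\mathbb R)$, with the quotient norm. For a finite signed measure or an integrable function $\mu$, put $\|\mu\|_{-a}=\sup\{\int f\,\mathrm d\mu:\|f\|_{H^a}\le1\}$. For vectors, the squares of these Hilbert norms are summed over components. A *linear functional* of $X$ is a variable $\int X^{\mathrm T}\mathrm d\mu$, where $\mu$ is a vector of finite signed measures.

Fix $p\ge1$, $\alpha,\gamma\ge2$, $1/2<r\le\min_k s_k$ and $M>1$. Fix nondegenerate compact intervals $\mathcal I\subset\mathcal I_1\subset\mathcal I_2$, each in the interior of the next. Let $\mathbf e_k$ be the $k$th unit vector and $w(t)=\sqrt3(2t-1)\mathbf e_1$. The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, and we assume the following.

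**(C1)** $\|\beta\|=1$, $\langle w,\beta\rangle\ge1/M$, $\max_k\|\beta_k\|_{C^\alpha}\le M$, and $|g(0)|+\|g'\|_{C^{\gamma-1}(\mathbb R)}\le M$.

**(C2)** $X$ has continuous paths. Every linear functional $\xi=\int X^{\mathrm T}\mathrm d\mu$ satisfies $\|\xi\|_\psi\le M\|\xi\|_P\le M^2\|\mu\|_{-r}$. Moreover, $\|h_k\|_{-s_k}\le M\|h\|_\Gamma$ for every square-integrable $h$ and every $k$.

**(C3)** On $\mathcal I_2$, the index $U$ has a density with values in $[1/M,M]$.

**(C4)** There is a compact interval $\mathcal I_0\subset\mathcal I$ on which $|g'|\ge1/M$, and
$$P\{U\in\mathcal I_0,\ (\xi_1,\xi_2)\notin S\}\ge1/M$$
for all linear functionals $\xi_1,\xi_2$ that are orthonormal in $L_2(P)$ and all Borel sets $S\subset\mathbb R^2$ of area at most $1/M$.

**(C5)** $E(\varepsilon\mid X)=0$ and $E(\varepsilon^4\mid X)\le M$.

**(C6)** We observe $Y_i$ and the values of $X_i$ at nonrandom points $0=t_{i0}<\cdots<t_{im_i}=1$, where $m_i\ge m$. Within each grid, the largest gap is at most $M$ times the smallest.

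Let $\mathcal P$ be the class of models and grids satisfying (C1)–(C6). The positive constants $c$ and $C$ depend only on fixed quantities and may change from line to line.

The inequality $\langle w,\beta\rangle>0$ fixes the sign of $\beta$. It holds whenever $\beta_1$ is nonconstant and nondecreasing, which is one of the conventions of Ma (2016). Condition (C2) is a link condition of the kind usual in inverse problems (Chen and Reiss 2011). When $p=1$ and $r=s$, it makes the covariance eigenvalues decay like $j^{-2s}$. Given (C3) and an interval on which $g'$ does not vanish, (C4) holds after enlarging $M$ if the orthonormal pairs have uniformly bounded densities.

By (C2), for $\ell\in H^{s_k}$,
$$
|\langle\ell,h_k\rangle|\le M\|\ell\|_{H^{s_k}}\|h\|_\Gamma,\qquad\text{and in particular}\qquad|\langle w,h\rangle|\le C\|h\|_\Gamma. \tag{5}
$$
Next, let $\xi_1,\xi_2$ be linear functionals whose second moment matrix has eigenvalues in $[c_1,C_1]$, with $c_1>0$. Then there is $c_2>0$, depending only on $c_1,C_1,M$, such that
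$$
P\{U\in\mathcal I_0,\ |\xi_2-\phi(\xi_1)|>c_2\}\ge1/(2M)\quad\text{for every Borel function }\phi. \tag{6}
$$
Indeed, put $T=(2MC_1)^{1/2}$, so that $P(|\xi_1|>T)\le1/(2M)$. The set $\{(x,y):|x|\le T,\ |y-\phi(x)|\le c_2\}$ has area $4Tc_2$, and orthonormalizing the pair multiplies areas by at most $1/c_1$. Thus (C4) gives (6) with $c_2=c_1/(4TM)$.

We now show that the model is identified with a Lipschitz modulus. Let $\|b\|=1$, $\langle w,b\rangle\ge1/M$ and $\lambda=\langle w,b\rangle/\langle w,\beta\rangle\in[1/M,M]$. Then, for every Borel function $\phi$,
$$
\|\lambda\beta-b\|_\Gamma\le C\|\phi(\langle b,X\rangle)-g(U)\|_P. \tag{7}
$$
To prove this, put $\xi_1=\langle b,X\rangle$, so that $c\le\|\xi_1\|_P\le C$ by (C2) and (5). Let $x\xi_1$ be the $L_2(P)$ projection of $U$ on $\xi_1$, and let $\sigma=\|\beta-xb\|_\Gamma$. If $\sigma>0$, write $U=x\xi_1+\sigma\xi_2$. Let $\phi^\circ(y)$ be the point of $\mathcal I_0$ at which $g$ is closest to $\phi(y)$. Since $g$ is strictly monotone on $\mathcal I_0$, on the event $U\in\mathcal I_0$ we have
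$$
|g(U)-\phi(\xi_1)|\ge\frac{|U-\phi^\circ(\xi_1)|}{M}=\frac\sigma M\Big|\xi_2-\frac{\phi^\circ(\xi_1)-x\xi_1}{\sigma}\Big|.
$$
Hence (6) gives $\sigma\le C\|g(U)-\phi(\xi_1)\|_P$. Applying (5) to $\beta-xb$ gives $|1-x\lambda|\le C\sigma$. Now (7) follows from $\lambda\beta-b=\lambda(\beta-xb)+(x\lambda-1)b$.

## 3 Estimation

All limits are taken as $\min(n,m)\to\infty$. Except in Proposition 2, stochastic orders are uniform over the class considered. We write $a\asymp b$ if $c\le a/b\le C$, and $a\ll b$ if $a/b\to0$.

Fix an integer $q>\max(\alpha,\gamma,s+1)$. For a power of two $J$, let $S_J$ be the span of the B-splines of order $q$ on $J$ equal subintervals of $\mathcal T$. Let $P_J$ be the $L_2$ projection on $S_J$, applied componentwise. Let $\mathcal Q_L$ be the space of piecewise polynomials of order $q$ on $L$ equal cells of $\mathcal I_1$, extended by zero. On each gap of the $i$th grid, define $\widehat X_i$ by polynomial interpolation at $q$ consecutive grid points that include the ends of the gap.

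If $n>m^{3r}$, we keep only $\lfloor m^{3r}\rfloor$ subjects. We reserve a fraction of order $1/\log n$ of the retained subjects for Step 0. In the construction and in the upper bounds, $n$ denotes the number of subjects that remain, so the reserved sample has size of order $n/\log n$. These conventions do not change the orders of (2)–(4). Put
$$
\eta=m^{-r},\qquad N=\min(n,m^{2r}),\qquad\text{so that}\quad N\le n\le N^{3/2}.
$$
Fix $\kappa$ with $1/(4+2r)<\kappa<1/5$, let $\tau=N^{-1/2}\log N$, and choose powers of two
$$
K\asymp N^\kappa,\qquad L\asymp N^{3/10},\qquad D\asymp\rho^{-1/(2\alpha)},
$$
$$
J_0\asymp(n/\log n)^{1/(2\gamma+1)},\qquad J_k\asymp(n^{-1}\log n+\eta^2)^{-1/(2\alpha+2s_k+1)}.
$$

**Step 0** (Initialization). Let $\mathcal N$ be a minimal $N^{-2/5}$-net of the pairs $\nu=(b,\phi)$ satisfying (C1), with centres in that set. Slopes are compared in the sup norm on $\mathcal T$, and links in the sup norm on $[-\log^2N,\log^2N]$. Divide the reserved subjects into an odd number $B\asymp N^{1/5}\log^3N$ of equal blocks, discarding any remainder. Let $\mathcal L_j(\nu)$ be the average of $\{Y_i-\phi(\langle b,\widehat X_i\rangle)\}^2$ over block $j$. Choose
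$$
(\bar\beta,\bar g)\in\mathop{\rm argmin}_{\nu\in\mathcal N}\ \max_{\nu'\in\mathcal N}\ \mathop{\rm median}_{j\le B}\{\mathcal L_j(\nu)-\mathcal L_j(\nu')\}.
$$

**Step I** (One undersmoothed Gauss–Newton step). Put $\bar U_i=\langle\bar\beta,\widehat X_i\rangle$, $\chi_i=1(\bar U_i\in\mathcal I_1)$, $a_i=\chi_i\bar g'(\bar U_i)$ and $\mathcal H=\{h\in S_K^p:\langle w,h\rangle=0\}$. Minimize
$$
n^{-1}\sum_{i=1}^n\{\chi_iY_i-\phi(\bar U_i)-a_i\langle h,\widehat X_i\rangle\}^2+\tau^2\|h\|^2 \tag{8}
$$
over $\phi\in\mathcal Q_L$ and $h\in\mathcal H$. Call the minimizing slope $\widetilde h$, and set $\widetilde\theta=\bar\beta+\widetilde h$.

Explicitly, take a basis $b_1,\ldots,b_d$ of $\mathcal H$ with $L_2$ Gram matrix $\mathbf W$, and identify elements of $\mathcal H$ with their coefficient vectors. Let $\Phi_i=(\langle b_j,\widehat X_i\rangle)_{j\le d}$. Let $\Psi_i$ be the residual from the componentwise least-squares fit of $a_i\Phi_i$ by $\phi(\bar U_i)$, $\phi\in\mathcal Q_L$. With $\mathbf Q=n^{-1}\sum_i\Psi_i\Psi_i^{\mathrm T}$ and $\mathbf A=\mathbf Q+\tau^2\mathbf W$, we have $\widetilde h=\mathbf A^{-1}n^{-1}\sum_i\Psi_iY_i$.

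**Step II** (Normalization). Put $\widehat\varepsilon_i=Y_i-\bar g(\bar U_i)$ and
$$
\widehat\Omega=\mathbf A^{-1}\Big(n^{-1}\sum_{i=1}^n\widehat\varepsilon_i^{\,2}\Psi_i\Psi_i^{\mathrm T}\Big)\mathbf A^{-1}. \tag{9}
$$
Let $\mathbf B$ be the matrix of the quadratic form $h\mapsto\|P_Dh\|^2$ on $\mathcal H$. Define $\widehat\lambda>0$ by
$$
\widehat\lambda^2=\max\{1/4,\ \|P_D\widetilde\theta\|^2-n^{-1}\mathrm{tr}(\mathbf B\widehat\Omega)\}.
$$

**Step III** (Final smoothing). Let $\widehat f\in\mathcal Q_{J_0}$ be a least-squares fit to the points $(\bar U_i,\ Y_i-a_i\langle\widetilde h,\widehat X_i\rangle)$ with $\chi_i=1$. Set
$$
\widehat\beta_k=P_{J_k}\widetilde\theta_k/\widehat\lambda,\qquad\widehat g(u)=\widehat f(\widehat\lambda u).
$$

None of these estimators depends on the basis of $\mathcal H$. The target of Step I is
$$\theta=\lambda\beta,\qquad\lambda=\langle w,\bar\beta\rangle/\langle w,\beta\rangle.$$
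Let $\mathcal F$ be the $\sigma$-field generated by the reserved sample and the curves $X_1,\ldots,X_n$. Define $\Omega$ by replacing $\widehat\varepsilon_i^{\,2}$ in (9) with $E(\varepsilon_i^2\mid X_i)$.

**Proposition 1** *Under (C1)–(C6), on a possibly enlarged probability space,*
$$
\widetilde\theta-\theta=n^{-1/2}(G+\Delta_1)+\Delta_0. \tag{10}
$$
*Here $G\in\mathcal H$ has law $N(0,\Omega)$ given $\mathcal F$, the function $\Delta_0$ is $\mathcal F$-measurable, and, for some $c>0$,*
$$
\|\Delta_1\|_\Gamma=O_p(N^{-c}),\qquad\|\Delta_0\|_\Gamma=O_p(\eta+N^{-1/2-c}).
$$

In the next two theorems, the infima are over all estimators. The constant $M_0$ depends only on $p,\alpha,\gamma,r,s_1,\ldots,s_p$ and the three intervals.

**Theorem 1** *Let $1\le k\le p$.* (i) *Under (C1)–(C6), $\sup_{t\in\mathcal T}|\widehat\beta_k(t)-\beta_k(t)|=O_p(R_k)$, uniformly over $\mathcal P$.* (ii) *If $M\ge M_0$, there is $c>0$ such that*
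$$
\liminf\ \inf_{\check\beta_k}\ \sup_{\mathcal P}\ P\Big\{\sup_{t\in\mathcal T}|\check\beta_k(t)-\beta_k(t)|\ge cR_k\Big\}\ge\frac14.
$$

**Theorem 2** (i) *Under (C1)–(C6), $\sup_{u\in\mathcal I}|\widehat g(u)-g(u)|=O_p(R_0)$, uniformly over $\mathcal P$.* (ii) *If $M\ge M_0$, there is $c>0$ such that*
$$
\liminf\ \inf_{\check g}\ \sup_{\mathcal P}\ P\Big\{\sup_{u\in\mathcal I}|\check g(u)-g(u)|\ge cR_0\Big\}\ge\frac14.
$$

**Remark** Comparing exponents shows that $R_k\asymp(\log n/n)^{\alpha/(2\alpha+2s_k+1)}$ if and only if
$$
s\le\alpha+2s_k+\tfrac34\qquad\text{and}\qquad m^{2r}\ge c\,(n/\log n)^{\max\{1,\,(\alpha+s)/(2\alpha+2s_k+1)\}}\ \text{ for some }c>0.
$$
When the $s_k$ are equal, this reduces to $m^{2r}\ge cn/\log n$. When $s>\alpha+2s_k+3/4$, the rate for $\beta_k$ is set by a different predictor, however fine the grid. The loss comes from the normalization alone: by (22) below, the multiple $\lambda\beta_k$ is estimated at the rate given by the first term of (3). For $\gamma=\alpha$ and sufficiently fine grids, the link has the classical rate $(\log n/n)^{\alpha/(2\alpha+1)}$ if and only if $s\le\alpha+3/4$.

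A minimax lower bound does not by itself contradict a statement about one fixed model. The next result concerns fixed models and does not use (C1)–(C6).

**Proposition 2** *Let $\alpha\ge2$ be an integer. Suppose that the curves are fully observed, that the errors are standard normal and independent of the curves, and that $X$ has a fixed law with $n^{-1}\sum_{i\le n}\|X_{i,1}\|_\infty^2=O_p(\log n)$. For every sequence of estimators $\check\beta_1$, there are an increasing linear link and a fixed $\beta$ with $\alpha$ continuous derivatives, $\|\beta\|=1$ and $\beta_1$ strictly increasing, such that*
$$
\limsup_{n\to\infty}P\big\{\|\check\beta_1-\beta_1\|_\infty\ge c(n\log^2n)^{-(2\alpha+1)/(4\alpha+6)}\big\}\ge1/2.
$$

**Remark** With $J=n^{1/(2\alpha+1)}\log n$, Theorem 1(i) of Ma (2016) would give the rate $n^{-\alpha/(2\alpha+1)}\log n$. Since $(2\alpha+1)/(4\alpha+6)<\alpha/(2\alpha+1)$, no estimator has that rate for all such $\beta$. The proof of Lemma 2 there treats the Hessian as having order $n/J$ in all directions, which a compact covariance operator does not allow.

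Proposition 2 covers every design with $E\|X_1\|_\infty^2<\infty$. The first condition of that paper, read literally, asks for infinitely many scores of variance one, and this reading does not restore the rate. Let $(f_l)_{l\ge1}$ be the cosine basis, and let $X_1$ take each value $\pm2^{l/2}f_l$ with probability $2^{-l-1}$. The paths are smooth and all scores have variance one. Truncation at $l\le2\log_2n$ shows that Proposition 2 applies.

For inference on $\beta_k$, we add the following condition.

**(C7)** $E(\varepsilon^2\mid X)\ge1/M$, and $\|\langle h,X_k\rangle\|_P\le M\|h\|_{-s_k}$ for every scalar $h\in L_2(\mathcal T)$.

Replace $J_k$ in Step III by a power of two $J\le K$. Given the data, draw $\widehat G\sim N(0,\widehat\Omega)$ in $\mathcal H$. Let $\widehat\sigma(t)$ be the conditional standard deviation of $P_J\widehat G_k(t)$. Let $\widehat Q_k(\alpha_0)$ be the conditional $(1-\alpha_0)$-quantile of $\sup_t|P_J\widehat G_k(t)|/\widehat\sigma(t)$, where $0<\alpha_0<1$. Put
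$$T_k(t)=\sqrt n\,\widehat\lambda\{\widehat\beta_k(t)-\beta_k(t)\}/\widehat\sigma(t),\qquad v_n=J^{s_k+1/2}n^{-1/2}.$$

**Theorem 3** *Suppose that*
$$
m^{2r}\gg n\log n,\qquad(J^{-\alpha}+\rho)\sqrt{\log n}\ll v_n\ll1/\log n. \tag{11}
$$
*Then, uniformly over the models satisfying (C1)–(C7),* (i) *$T_k(t)\to N(0,1)$ in distribution for every $t\in\mathcal T$, and* (ii)
$$
P\Big\{\sup_{t\in\mathcal T}|T_k(t)|\le\widehat Q_k(\alpha_0)\Big\}\to1-\alpha_0.
$$
*The band $\widehat\beta_k(t)\pm\widehat Q_k(\alpha_0)\widehat\sigma(t)/(\sqrt n\,\widehat\lambda)$ has maximal width $O_p(v_n\sqrt{\log n})$.*

**Remark** If $s<\alpha+2s_k+3/4$ and $m^{2r}\gg n\log n$, then $J\asymp(n\log^2n)^{1/(2\alpha+2s_k+1)}$ is admissible. The width is then $O_p(R_k\log^{3/2}n)$.

## 4 Examples

Let $Z_1,\ldots,Z_p$ be independent centred Matérn processes, that is, stationary Gaussian processes with spectral densities proportional to $(1+x^2)^{-s_k}$. They have continuous paths and can be scaled so that
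$$
E\Big(\int Z^{\mathrm T}\mathrm d\mu\Big)^2=\sum_{k=1}^p\|\mu_k\|_{-s_k}^2. \tag{12}
$$
The case $s_k=1$ is the Ornstein–Uhlenbeck process. If (C1) holds and $g$ is not constant on $\mathcal I$, this design satisfies (C2)–(C4) and the second part of (C7) for large $M$.

For a non-Gaussian design, replace the standardized Karhunen–Loève scores of $Z$ by independent uniform variables with mean zero and variance one. The covariance is unchanged and the law is log-concave. Isotropic log-concave laws in dimensions one and two have uniformly bounded densities and exponential tails (Lovász and Vempala 2007). The same conditions therefore hold if $\mathcal I_2$ lies in the interior of the support of $U$.

Both designs allow $g(u)=\cos u$. With independent errors, symmetry then gives $Eg'(U)=0$ and $E(X\mid Y)=0$. The methods cited above that use Stein's identity or inverse regression do not cover this link.

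As a numerical case, take $\alpha=\gamma=r=s_1=\cdots=s_p=2$. The minimax rate for the slopes is $(\log n/n)^{2/9}$ exactly when $m\ge c(n/\log n)^{1/4}$. For the link it is $(\log n/n)^{2/5}$ exactly when $m\ge cn^{1/5}(\log n)^{3/10}$. For comparison, the bound for the link stated by Ma (2016) is of larger order than $n^{-2/5}\sqrt{\log n}$, and its conditions require $m\gg n^{1/3}$.

## 5 Discussion

Our conditions and those of Ma (2016) are not nested. We drop Lipschitz paths, monotonicity, smoothness of $E(X\mid U)$ and the consistent starting value. We add (C2)–(C4), fourth moments, and a quantitative sign convention. Some lower bound on the covariance is unavoidable, because $\beta$ is not identified when the covariance is degenerate.

The tuning parameters depend on $\alpha,\gamma,r$ and the $s_k$, and Step 0 also uses $M$. We do not prove adaptation. Step 0 is not a polynomial-time procedure, although Steps I–III need only linear algebra. Any initial pair that is computed from the reserved sample, satisfies (C1), and obeys the conclusions of Lemma 1 can replace it. Measurement errors in the curves are not covered.

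## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and "w.h.p." for "with probability tending to one, uniformly".

We use the following standard spline bounds (DeVore and Lorentz 1993; for the sup-norm boundedness of $P_J$, de Boor 1976). For $0<a\le q$,
$$
\|f-P_Jf\|_\infty\le CJ^{-a}\|f\|_{C^a},\qquad\|f-P_Jf\|\le CJ^{-a}\|f\|_{H^a}. \tag{13}
$$
For $f\in S_J$ and $0\le a\le q-1$, the inverse inequality $\|f\|_{H^a}\le CJ^a\|f\|$ holds. The kernel $\ell_{J,t}\in S_J$ defined by $P_Jf(t)=\langle\ell_{J,t},f\rangle$ satisfies $\|\ell_{J,t}\|^2\asymp J$ uniformly in $t$. By duality, and by (5),
$$
\|h\|_{-a}\le CJ^{-a}\|h\|\quad\text{if }h\perp S_J\text{ and }a\le q, \tag{14}
$$
$$
\|P_Jh\|\le CJ^s\|h\|_\Gamma,\qquad\|P_Jh_k\|_\infty\le CJ^{s_k+1/2}\|h\|_\Gamma. \tag{15}
$$

The supremum of a piecewise polynomial of order $q$ with $J$ pieces is at most $C$ times its maximum over $qJ$ fixed points. Hence, if it is centred Gaussian with pointwise standard deviation at most $\sigma$, its expected sup norm is at most $C\sigma\sqrt{\log(2J)}$. We call this the *maximal inequality*.

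Local polynomial interpolation on the grids of (C6) satisfies $\|x-\widehat x\|\le Cm^{-r}\|x\|_{H^r}$ for $1/2<r\le q$ (Dupont and Scott 1980). Therefore (C2) gives
$$
\|\langle h,X_i-\widehat X_i\rangle\|_\psi\le C\eta\|h\|. \tag{16}
$$

Put $\delta=N^{-3/8}$, $f(v)=g(v/\lambda)$ and $V_i=\langle\theta,X_i\rangle=\lambda U_i$. Then $Y_i=f(V_i)+\varepsilon_i$.

**Lemma 1** *Under (C1)–(C6), w.h.p.,*
$$
\|\theta-\bar\beta\|_\Gamma\le C\delta,\qquad|\lambda-1|\le\|\theta-\bar\beta\|\le CN^{-c},\qquad\sup_{\mathcal I_1}\big(|f-\bar g|+|f'-\bar g'|\big)\le C\delta^{2/5}.
$$

*Proof* Put $\epsilon=N^{-2/5}$, so that $\eta\le\epsilon$. A bounded subset of $C^2$ on a unit interval has sup-norm $\epsilon$-entropy $O(\epsilon^{-1/2})$ (van der Vaart and Wellner 1996, Theorem 2.7.1). Applying this on each unit interval, after discretizing the value of the link at its left end, gives $\log|\mathcal N|\le CN^{1/5}\log^2N=o(B)$.

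For $\nu=(b,\phi)\in\mathcal N$, let
$$z_i(\nu)=\phi(\langle b,\widehat X_i\rangle)-g(U_i),\qquad e(\nu)=\|\phi(\langle b,X\rangle)-g(U)\|_P.$$
By (16), $\|z_i(\nu)\|_P$ differs from $e(\nu)$ by at most $C\eta$. Also $\|z_i(\nu)\|_\psi\le C$, so truncation at $\log^2N$ gives $Ez_i(\nu)^4\le(\log^4N)Ez_i(\nu)^2+CN^{-2}$. A net point $\nu^*$ within $\epsilon$ of $(\beta,g)$ has $e(\nu^*)\le C\epsilon$, by the exponential tail of $U$.

The difference between the losses of $\nu$ and $\nu^*$ at subject $i$ is
$$z_i(\nu)^2-z_i(\nu^*)^2-2\varepsilon_i\{z_i(\nu)-z_i(\nu^*)\}.$$
Its mean is at least $e(\nu)^2/2-C\epsilon^2$, and its variance is at most $C\{e(\nu)^2+\epsilon^2\}\log^4N$. Each block has at least $cN^{4/5}/\log^4N$ subjects. By Chebyshev's inequality, with probability at least $3/4$,
$$
\mathcal L_j(\nu)-\mathcal L_j(\nu^*)\ge e(\nu)^2/4-C\epsilon^2\log^8N.
$$
By Hoeffding's inequality, the median over $j$ satisfies the same bound for all $\nu\in\mathcal N$, except with probability $|\mathcal N|e^{-B/8}\to0$. On that event the criterion of Step 0 is at most $C\epsilon^2\log^8N$ at $\nu^*$, and hence at its minimizer. Taking $\nu'=\nu^*$ there gives $e(\bar\beta,\bar g)\le C\epsilon\log^4N\le C\delta$.

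The first claim follows from (7). By (13) and (15), $\|\theta-\bar\beta\|\le C(J^s\delta+J^{-2})$. The choice $J\asymp\delta^{-1/(s+2)}$ proves the second claim, because $\|\theta\|=\lambda$ and $\|\bar\beta\|=1$. In particular, given the reserved sample, $V_i$ has a density between $c$ and $C$ on a fixed neighbourhood of $\mathcal I_1$.

Since $\bar g$ is Lipschitz, $\|f(V_i)-\bar g(V_i)\|_P\le C\delta$, and so $\int_{\mathcal I_1}F^2\le C\delta^2$ for $F=f-\bar g$. Let $z=\sup_{\mathcal I_1}|F'|\le C$. As $F'$ is Lipschitz, $|F'|\ge z/2$ on a subinterval of length $cz$. Hence $\int_{\mathcal I_1}F^2\ge cz^5$, and $z\le C\delta^{2/5}$. Finally, $\sup_{\mathcal I_1}|F|\le C(\delta+z)$. □

In the upper bounds we now condition on a reserved sample for which Lemma 1 holds. We take the basis of $\mathcal H$ orthonormal for the norm
$$|h|^2=\|h\|_\Gamma^2+\tau^2\|h\|^2,$$
which is then the Euclidean norm of the coefficient vector. Note that $d\le CN^\kappa$. Since $\eta\le\tau/\log N$, (C2) and (16) give
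$$
\|\Phi_i^{\mathrm T}h\|_\psi\le C|h|,\qquad\|V_i-\bar U_i\|_\psi\le C\delta. \tag{17}
$$
Hence w.h.p. $\max_{i,j}|\Phi_{ij}|\le C\log N$ and $\max_i|V_i-\bar U_i|\le C\delta\log N$.

**Lemma 2** *Let $L'\in\{L,J_0\}$. The following hold w.h.p. The least-squares fit from $\mathcal Q_{L'}$ to points $(\bar U_i,y_i)$ is unique and has the form $\sum_iW_i(u)y_i$. For all $u\in\mathcal I_1$ and $h\in\mathcal H$,*
$$
\max_i|W_i(u)|\le CL'/n,\qquad\sum_i|W_i(u)|\le C,\qquad\sum_i|W_i(u)\Phi_i^{\mathrm T}h|\le C|h|\log N.
$$

*Proof* We have $L'\le CN^{3/10}$, so $\delta\log N\ll1/L'$. Split each cell into $4q^2$ equal parts. The number of $\bar U_i$ in a part lies between the numbers of $V_i$ in the concentric intervals of half and of twice the length. By Chernoff's inequality, w.h.p. all these counts are of order $n/L'$.

Let $\phi$ be a polynomial of order $q$ on a cell. By Markov's polynomial inequality, $|\phi|\ge\|\phi\|_\infty/2$ on one of the parts. Summing over the points in the cell gives $\sum\phi(\bar U_i)^2\ge c(n/L')\|\phi\|_\infty^2$, which proves uniqueness. In the cell of $u$ we have $W_i(u)=\phi_u(\bar U_i)$, where the polynomial $\phi_u$ represents evaluation at $u$. Outside that cell $W_i(u)=0$. Since $\sum\phi_u(\bar U_i)^2=\phi_u(u)$, we obtain $\|\phi_u\|_\infty\le CL'/n$. This proves the first two bounds.

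Let $l\asymp n/L'$ bound the number of points in a cell. For a fixed unit vector $h$ and a fixed set $S$ of $l$ indices, (17) gives $E\exp(c\sum_{i\in S}|\Phi_i^{\mathrm T}h|)\le2^l$. Take a union bound over at most $n^l$ sets and a $1/2$-net of the unit sphere with at most $5^d$ points. W.h.p., $\sum_{i\in S}|\Phi_i^{\mathrm T}h|\le C(l\log n+d)|h|$ for all such $S$ and all $h$. Since $d\le l$, the third bound follows. □

**Lemma 3** *W.h.p., $\|\mathbf Q\|_{\rm op}+\|\mathbf A^{-1}\|_{\rm op}+\|\Omega\|_{\rm op}\le C$ and $\max_i|\Psi_i|\le C\sqrt d\log N$.*

*Proof* The bound on $\Psi_i$ follows from Lemma 2 and the bound on $\Phi_{ij}$. As the $\Psi_i$ are least-squares residuals, $\mathbf Q\le Cn^{-1}\sum_i\Phi_i\Phi_i^{\mathrm T}$. By (17), the mean of the last matrix has bounded operator norm, and its expected squared Frobenius distance from that mean is $O(d^2/n)=o(1)$. Thus $\|\mathbf Q\|_{\rm op}\le C$. By (C5), it remains only to show that $h^{\mathrm T}\mathbf Ah\ge c$ for $|h|=1$.

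This is immediate if $\tau^2\|h\|^2\ge1/2$, so suppose that $\|h\|_\Gamma^2\ge1/2$. Since $\langle w,h\rangle=0$, (5) gives $\|x\bar\beta+yh\|_\Gamma\ge c|x|$. The triangle inequality then gives $\|x\bar\beta+yh\|_\Gamma\asymp|x|+|y|$. By (16), replacing $X_i$ by $\widehat X_i$ changes this norm by at most $C\eta(|x|+|y|/\tau)=o(|x|+|y|)$. Therefore (6) applies to the pair $(\bar U_i,\Phi_i^{\mathrm T}h)$.

If $U_i\in\mathcal I_0$ and $|V_i-\bar U_i|\le C\delta\log N$, then Lemma 1 gives $\chi_i=1$ and $|a_i|\ge1/(2M)$ for large $N$. Apply (6) with the function $\phi/\bar g'$, set to zero where $\bar g'=0$. For every $i$, every such $h$ and every $\phi\in\mathcal Q_L$, we obtain
$$
P\{|a_i\Phi_i^{\mathrm T}h-\phi(\bar U_i)|>c\}\ge1/(3M).
$$
These events are unions of two half-spaces for the regressor vector in (8), whose dimension is $d+qL=o(n/\log n)$. The Vapnik–Chervonenkis inequality, whose symmetrization proof needs only independence, shows that w.h.p. all their empirical frequencies exceed $1/(4M)$. Hence
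$$h^{\mathrm T}\mathbf Qh=\min_{\phi\in\mathcal Q_L}n^{-1}\sum_i\{a_i\Phi_i^{\mathrm T}h-\phi(\bar U_i)\}^2\ge c^2/(4M).\qquad\square$$

*Proof of Proposition 1* Let $h^0=\theta-\bar\beta$ and $h^K=P_Kh^0$. Since $\langle w,h^0\rangle=0$ and $w\in S_K^p$, we have $h^K\in\mathcal H$. By (C2), (13), (14) and the choice of $\kappa$,
$$\|h^0-h^K\|_\Gamma\le CK^{-2-r}\le CN^{-1/2-c}.$$
We can write $V_i-\bar U_i=\Phi_i^{\mathrm T}h^K+e_i$, where
$$e_i=\langle h^0-h^K,X_i\rangle+\langle\bar\beta+h^K,X_i-\widehat X_i\rangle,\qquad\|e_i\|_\psi\le C(\eta+N^{-1/2-c}).$$
Define the $\mathcal F$-measurable variables $\varrho_i$ by
$$
\chi_iY_i=\chi_if(\bar U_i)+a_i\Phi_i^{\mathrm T}h^K+\chi_i\varepsilon_i+\varrho_i. \tag{18}
$$
Taylor's formula and Lemma 1 give $|\varrho_i|\le C(|e_i|+\delta^{2/5}|V_i-\bar U_i|+|V_i-\bar U_i|^2)$. Since $\delta^{7/5}=N^{-21/40}$,
$$
\Big(n^{-1}\sum_i\varrho_i^2\Big)^{1/2}=O_p(\eta+N^{-1/2-c}),\qquad\max_i|\varrho_i|=O_p(\eta\log N+N^{-1/2-c}). \tag{19}
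$$

Choose $\phi_L\in\mathcal Q_L$ with $\sup_{\mathcal I_1}|f-\phi_L|\le CL^{-2}\le CN^{-3/5}$, and put $\varrho_i'=\varrho_i+\chi_i(f-\phi_L)(\bar U_i)$. We have $\sum_i\Psi_i\phi_L(\bar U_i)=0$ and $n^{-1}\sum_ia_i\Psi_i\Phi_i^{\mathrm T}=\mathbf Q$, while $\Psi_i=0$ when $\chi_i=0$. Therefore
$$
\widetilde h-h^K=\mathbf A^{-1}n^{-1}\sum_i\Psi_i\varepsilon_i+\Delta',\qquad\Delta'=\mathbf A^{-1}\Big(n^{-1}\sum_i\Psi_i\varrho_i'-\tau^2\mathbf Wh^K\Big).
$$
By Lemma 1, $|\tau^2\mathbf Wh^K|\le\tau\|h^K\|\le CN^{-1/2-c}$. Lemma 3, (19) and the Cauchy–Schwarz inequality now give $|\Delta'|=O_p(\eta+N^{-1/2-c})$.

We use Yurinskii's coupling (Pollard 2002, Chapter 10, Theorem 10). Let $\xi_i$ be independent centred vectors in $\mathbb R^d$, let $x>0$, and put $b=dx^{-3}\sum_iE|\xi_i|^3$. Then there is a centred Gaussian vector $G^\circ$ with the covariance of $\sum_i\xi_i$ such that
$$P\Big(\Big|\sum_i\xi_i-G^\circ\Big|>3x\Big)\le Cb(1+|\log b|/d).$$
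Apply this given $\mathcal F$, with $\xi_i=n^{-1/2}\Psi_i\varepsilon_i$. By Lemma 3, w.h.p. $b\le Cx^{-3}N^{(5\kappa-1)/2}\log^3N$. This tends to zero for $x=N^{-c}$ with $c$ small. With $G=\mathbf A^{-1}G^\circ$, we obtain
$$
\widetilde h-h^K=n^{-1/2}(G+\Delta_1)+\Delta',\qquad|\Delta_1|=O_p(N^{-c}),\qquad|\Delta'|=O_p(\eta+N^{-1/2-c}). \tag{20}
$$
Taking $\Delta_0=\Delta'+h^K-h^0$ proves (10). □

**Lemma 4** *Under (C1)–(C6), $\|\widehat\Omega-\Omega\|_{\rm op}=O_p(N^{-3/20})$ and $|\widehat\lambda-\lambda|=O_p(\rho+N^{-1/2}\log N)$.*

*Proof* Given $\mathcal F$, the matrix $n^{-1}\sum_i\{\varepsilon_i^2-E(\varepsilon_i^2\mid X_i)\}\Psi_i\Psi_i^{\mathrm T}$ has expected squared Frobenius norm at most $Cn^{-1}\max_i|\Psi_i|^4$, which is $o(N^{-3/5})$ w.h.p. When $\chi_i=1$, Lemma 1 and (17) give, w.h.p. for all $i$,
$$|\widehat\varepsilon_i-\varepsilon_i|=|f(V_i)-\bar g(\bar U_i)|\le CN^{-3/20}.$$
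Hence $|\widehat\varepsilon_i^{\,2}-\varepsilon_i^2|\le CN^{-3/20}(1+\varepsilon_i^2)$. Together with Lemma 3, this proves the first claim.

For the second claim, the choice of $D$ gives
$$
D^{-2\alpha}\asymp\rho,\qquad D^{2\alpha+2s}\le CN,\qquad D^{2\alpha+2s+1/2}\le Cn,\qquad D\le CN^{1/5}. \tag{21}
$$
With $\Delta=\widetilde\theta-\theta$, we have
$$\|P_D\widetilde\theta\|^2-\lambda^2=-\|\theta-P_D\theta\|^2+2\langle P_D\theta,\Delta\rangle+\|P_D\Delta\|^2.$$
The first term is $O(\rho)$ by (13).

For the second term, apply the inverse inequality to the differences $P_{2J}\theta-P_J\theta$ and sum over dyadic $J$. This gives $\|P_D\theta\|_{H^s}\le C(\log N+D^{s-\alpha})$. By (5), the functional $h\mapsto\langle P_D\theta,h\rangle$ has norm of at most this order with respect to $\|\cdot\|_\Gamma$. Thus (10), Lemma 3 and (21) yield
$$\langle P_D\theta,\Delta\rangle=O_p\{(\log N+D^{s-\alpha})N^{-1/2}\}=O_p(N^{-1/2}\log N+\rho).$$

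For the third term, $\mathbf B$ has rank at most $CD$ and, by (15), norm at most $CD^{2s}$. Given $\mathcal F$, the variable $\|P_DG\|^2$ therefore has mean $\mathrm{tr}(\mathbf B\Omega)\le CD^{2s+1}$ and variance at most $CD^{4s+1}$, w.h.p. The other terms in the expansion of $\|P_D\Delta\|^2$ satisfy
$$
\|P_D(\Delta_0+n^{-1/2}\Delta_1)\|^2=O_p(D^{2s}/N),\qquad n^{-1}\langle P_DG,P_D\Delta_1\rangle=O_p(D^{2s+1/2}/n),
$$
$$
n^{-1/2}\langle P_DG,P_D\Delta_0\rangle=O_p(D^{2s}/N).
$$
The last bound holds because $\Delta_0$ is $\mathcal F$-measurable, so the inner product is conditionally centred normal with standard deviation at most $CD^{2s}\|\Delta_0\|_\Gamma$. Finally,
$$\mathrm{tr}\{\mathbf B(\widehat\Omega-\Omega)\}=O_p(D^{2s+1}N^{-3/20})=O_p(D^{2s+1/2}).$$
By (21), these bounds give $\|P_D\Delta\|^2-n^{-1}\mathrm{tr}(\mathbf B\widehat\Omega)=O_p(\rho)$. The claim follows because $\lambda\to1$. □

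*Proof of Theorem 1* (i) For a power of two $J\le N$, (10), (13), (15) and the maximal inequality give
$$
\begin{aligned}
\|P_J\widetilde\theta_k-\theta_k-n^{-1/2}P_JG_k\|_\infty&=O_p\{J^{-\alpha}+J^{s_k+1/2}(\eta+N^{-1/2-c})\},\\
\|P_JG_k\|_\infty&=O_p(J^{s_k+1/2}\sqrt{\log n}).
\end{aligned} \tag{22}
$$
For $J=J_k$, the norm $\|P_J\widetilde\theta_k-\theta_k\|_\infty$ is therefore of the order of the first term of (3). Moreover,
$$
\widehat\lambda(\widehat\beta_k-\beta_k)=P_J\widetilde\theta_k-\theta_k+(\lambda-\widehat\lambda)\beta_k. \tag{23}
$$
Since $N^{-1/2}\log N\le CR_k$, Lemma 4 proves (i).

(ii) It suffices to prove a lower bound for each of the four terms that make up $R_k$. We use independent standard normal errors and the common grid $t_{ij}=j/m$. Let $\beta^0$ be the unit-norm vector whose components all equal the same positive multiple of $1+t$. For a perturbation $h$, define the model $\mathrm M_h$ by
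$$
\lambda_h=\|\beta^0+h\|,\qquad\beta=(\beta^0+h)/\lambda_h,\qquad g(u)=\lambda_hu.
$$
Its regression function is $\langle\beta^0+h,X\rangle$.

Suppose that $h$ has small $C^\alpha$ norm and that $X$ is a continuous centred Gaussian process with
$$
c\sum_k\|\mu_k\|_{-s_k}^2\le E\Big(\int X^{\mathrm T}\mathrm d\mu\Big)^2\le C\|\mu\|_{-r}^2. \tag{24}
$$
Then $U$ is normal with variance of order one, and orthonormal pairs have density at most $1/(2\pi)$. Hence $\mathrm M_h\in\mathcal P$ for $M\ge M_0$, with $\mathcal I_0=\mathcal I$.

Fix a nonzero $\varphi\in C_c^\infty(0,1)$ orthogonal to the polynomials of degree below $q$. Let $s_{k^*}=s$, and let $c_0>0$ be small. For powers of two $J$ and $D$, chosen anew in each case below, put
$$
h^{(j)}(t)=c_0J^{-\alpha}\varphi(Jt-j)\mathbf e_k,\qquad h^\omega(t)=c_0D^{-\alpha}\sum_{j=0}^{D-1}\omega_j\varphi(Dt-j)\mathbf e_{k^*},
$$
where $0\le j<J$ and $\omega\in\{-1,1\}^D$. These functions have $C^\alpha$ norm at most $Cc_0$. They are orthogonal to $S_J^p$ and $S_D^p$, respectively, so (14) applies and $\lambda_h^2=1+\|h\|^2$. Two separations follow.

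(S1) The $k$th slopes of $\mathrm M_0$ and of the models $\mathrm M_{h^{(j)}}$ are pairwise at sup distance at least $cJ^{-\alpha}$.

(S2) The number $\lambda_{h^\omega}-1\asymp D^{-2\alpha}$ does not depend on $\omega$, and $h^\omega(0)=0$. Thus all models $\mathrm M_{h^\omega}$ have the same value $\beta_k(0)$ and the same link. These differ from those of $\mathrm M_0$ by at least $cD^{-2\alpha}$, the links being compared in the sup norm on $\mathcal I$.

*The first term in $n$.* Take $X=Z$ as in (12) and $J\asymp(n/\log n)^{1/(2\alpha+2s_k+1)}$. Even with fully observed curves, (14) bounds the Kullback–Leibler divergences between the models $\mathrm M_{h^{(j)}}$ by $Cc_0^2nJ^{-2\alpha-2s_k-1}\le\frac14\log J$. Fano's inequality and (S1) give the lower bound $cJ^{-\alpha}$.

*The second term in $n$.* Take $X=Z$ and $D\asymp n^{2/(4\alpha+4s+1)}$. Following the mixture method of Ingster and Suslina (2003), compare $\mathrm M_0$ with the uniform mixture of the $\mathrm M_{h^\omega}$. For fully observed curves and independent uniform $\omega,\omega'$, the chi-square divergence satisfies
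$$
1+\chi^2=E_{\omega,\omega'}\big\{E\exp(\langle h^\omega,Z\rangle\langle h^{\omega'},Z\rangle)\big\}^n.
$$
By (14), the two Gaussian variables have variances $v,v'\le CD^{-2\alpha-2s}$. Their covariance is $x=\omega^{\mathrm T}\mathbf C\omega'$, where the Gram matrix $\mathbf C$ of the summands of $h^\omega$ satisfies $\|\mathbf C\|_{\rm op}\le Cc_0^2D^{-2\alpha-2s-1}$. The inner expectation equals
$$\{(1-x)^2-vv'\}^{-1/2}\le\exp(x+CD^{-4\alpha-4s}).$$
Now $nD^{-4\alpha-4s}\asymp D/n\to0$, and $\cosh y\le e^{y^2/2}$ gives
$$E_{\omega,\omega'}e^{nx}\le\exp(n^2D\|\mathbf C\|_{\rm op}^2/2)\le\exp(Cc_0^4).$$
For small $c_0$, we have $\chi^2\le1$ eventually, so the total variation distance is at most $1/2$. By (S2), every estimator has error at least $cD^{-2\alpha}$ with probability at least $1/4$ in one of these models.

*The two terms in $m$.* The function $x_m(t)=\eta\sin^2(\pi mt)\mathbf e_1$ vanishes on the grid. It satisfies $\|x_m\|_{H^r}\le C$ and $\eta_0:=\langle\beta^0,x_m\rangle\asymp\eta$. Let $X=Z+\zeta_0x_m$, with $\zeta_0$ standard normal and independent of $Z$. Then (24) holds, and
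$$
\Big|\int x_m^{\mathrm T}\mathrm d\mu\Big|\le\Big\|\int X^{\mathrm T}\mathrm d\mu\Big\|_P. \tag{25}
$$
Suppose that $\|\langle h,X\rangle\|_P\le\eta_0/2$, and define
$$X'=X+\eta_0^{-1}\langle h,X\rangle x_m.$$
By (25), passing from $X$ to $X'$ multiplies the norm of every linear functional by a factor in $[1/2,3/2]$. Hence the Gaussian process $X'$ also satisfies (24). Moreover, $X'=X$ on the grid and $\langle\beta^0,X'\rangle=\langle\beta^0+h,X\rangle$. The observations therefore have the same law under $\mathrm M_0$ with design $X'$ as under $\mathrm M_h$ with design $X$.

By (14), for small $c_0$ the requirement on $h$ is met by $h^{(0)}$ with $J\asymp\eta^{-2/(2\alpha+2s_k+1)}$. It is also met by any $h^\omega$ with $D\asymp\eta^{-1/(\alpha+s)}$. Now (S1) and (S2) give the lower bounds $c\eta^{2\alpha/(2\alpha+2s_k+1)}$ and $c\eta^{2\alpha/(\alpha+s)}$. □

*Proof of Theorem 2* (i) Use the weights of Lemma 2 with $L'=J_0$, and put $\Lambda_u(h)=\sum_iW_i(u)a_i\Phi_i^{\mathrm T}h$. By (18), for $u\in\mathcal I_1$,
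$$
\widehat f(u)-f(u)=\Big\{\sum_iW_i(u)f(\bar U_i)-f(u)\Big\}+\sum_iW_i(u)\varepsilon_i+\sum_iW_i(u)\varrho_i-\Lambda_u(\widetilde h-h^K).
$$
We bound the four terms uniformly in $u$. The first is $O(J_0^{-\gamma})$, because the weights reproduce polynomials of order $q$ on each cell.

For the second, truncate $\varepsilon_i$ at $n^{1/3}$. By (C5), w.h.p. no error is changed, and the conditional means change by at most $M/n$. Bernstein's inequality at $qJ_0$ points gives the order
$$(J_0\log n/n)^{1/2}+n^{1/3}J_0\log n/n\le C(J_0\log n/n)^{1/2},$$
where we used $J_0\le Cn^{1/5}$.

The third term is $O_p(N^{-1/2}\log N)$ by (19). For the fourth, Lemma 2 gives $|\Lambda_u(h)|\le C|h|\log N$. The function $u\mapsto\Lambda_u(G)$ is a conditionally Gaussian element of $\mathcal Q_{J_0}$. By (20) and the maximal inequality, the fourth term is $O_p(n^{-1/2}\log^{3/2}N+N^{-1/2}\log N)$.

Since $N^{-1/2}\log N\le n^{-1/2}\log n+2r\eta\log m\le CR_0$, we have $\sup_{\mathcal I_1}|\widehat f-f|=O_p(R_0)$. W.h.p. $\widehat\lambda\mathcal I\subset\mathcal I_1$, and then
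$$\sup_{\mathcal I}|\widehat g-g|\le\sup_{\mathcal I_1}|\widehat f-f|+C|\widehat\lambda-\lambda|.$$
Lemma 4 completes the proof of (i).

(ii) By (S2), the proof of Theorem 1(ii) already gives the lower bound $c\rho$. Let $u_0$ be the left end of $\mathcal I$. Take the design $Z$, the slope $\beta^0$ and the links
$$u+c_0J^{-\gamma}\varphi\{J(u-u_0)-j\},\qquad0\le j<\lfloor J|\mathcal I|\rfloor,$$
with $J\asymp(n/\log n)^{1/(2\gamma+1)}$. The divergences are at most $Cc_0^2nJ^{-2\gamma-1}$, so Fano's inequality gives the first term of (4).

It remains to obtain $\eta\log m$. Let $X=Z+\zeta_0x_m$ as above and $U=\langle\beta^0,X\rangle$. Put
$$
b=(\eta\log m)^{1/\gamma},\qquad v(u)=c_0(\log m)\varphi\{(u-u_0)/b\},
$$
$$
X'=X+v(U)x_m,\qquad g_1(u)=u+\eta_0v(u).
$$
Then $X'=X$ on the grid and $\langle\beta^0,X'\rangle=g_1(U)$. With slope $\beta^0$, the design $X'$ with the identity link thus produces the same observations as the design $X$ with the link $g_1$. The two links differ by at least $c\eta\log m$ on $\mathcal I$.

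We check that both models are in $\mathcal P$. Since $\eta_0\log m\asymp b^\gamma$, the link $g_1$ satisfies (C1) and $\|g_1'-1\|_\infty\to0$. This settles the model with design $X$, and it gives (C3) for $X'$. Next, $P\{v(U)\ne0\}\le Cb$. Hence $\|v(U)\|_P\to0$ and, for small $c_0$ and large $m$,
$$Ee^{|v(U)|}\le1+Cb\,m^{c_0\|\varphi\|_\infty}\le2.$$
Let $\xi$ and $\xi'$ be the linear functionals of $X$ and $X'$ defined by the same measure. By (25), $\|\xi'-\xi\|_\psi\le\|\xi\|_P$ and $\|\xi'-\xi\|_P=o(\|\xi\|_P)$, uniformly in the measure. This gives (C2) for $X'$. Finally, outside an event of probability $o(1)$, the two indices coincide and any orthonormal pair for $X'$ equals a Gaussian pair with covariance $\mathbf I+o(1)$. This gives (C4). □

*Proof of Proposition 2* Use the models $\mathrm M_h$ with
$$h=\sum_{j\ge1}\omega_jh^{[j]},\qquad h^{[j]}(t)=c_02^{-j(\alpha+1/2)}\varphi(2^jt-1)\mathbf e_1,\qquad\omega\in\{0,1\}^{\mathbb N}.$$
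The series and its first $\alpha$ derivatives converge uniformly, and $\beta_1$ is strictly increasing for small $c_0$. The supports are disjoint, so changing $\omega_j$ changes $\lambda_h^2$ by $\|h^{[j]}\|^2$. It therefore changes $\beta_1$ by at least $2c\,2^{-j(\alpha+1/2)}$ in the sup norm.

Choose $n_j$ with $n_j\log^2n_j\asymp2^{j(2\alpha+3)}$. Given the curves, the divergence between samples of size $n_j$ from two models that differ only in $\omega_j$ is at most
$$\tfrac12\|h^{[j]}\|_{L_1}^2\sum_{i\le n_j}\|X_{i,1}\|_\infty^2=O_p(1/\log n_j).$$
Their total variation distance thus tends to zero, uniformly in $\omega$.

Let $\pi_j(\omega)$ be the probability that $\check\beta_1$ has error at least $c\,2^{-j(\alpha+1/2)}$ at sample size $n_j$. For independent fair bits $\omega_j$, we obtain $E_\omega\pi_j\ge1/2-o(1)$. The reverse Fatou lemma gives $E_\omega\limsup_j\pi_j\ge1/2$. Hence some fixed $\omega$ has $\limsup_j\pi_j(\omega)\ge1/2$. □

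*Proof of Theorem 3* Here $N=n$. Let $l_t$ be the vector with $l_t^{\mathrm T}h=P_Jh_k(t)$ for $h\in\mathcal H$, and put $\sigma^2(t)=l_t^{\mathrm T}\Omega l_t$. We first show that w.h.p.
$$
\sigma(t)\asymp J^{s_k+1/2}\quad\text{uniformly in }t. \tag{26}
$$
By (15), $|l_t|\le CJ^{s_k+1/2}$, which gives the upper bound.

For the lower bound, let $h=(\ell_{J,t}-\ell_{J/H,t})\mathbf e_k$, where $H$ is a large fixed power of two. This function lies in $S_K^p$ and is orthogonal to $S_{J/H}^p$, so $h\in\mathcal H$. Also,
$$l_t^{\mathrm T}h=\|h\|^2=\|\ell_{J,t}\|^2-\|\ell_{J/H,t}\|^2\asymp J.$$
By (11), $\tau J^{s_k}\to0$. Hence (C7) and (14) give $|h|\le CJ^{1/2-s_k}$. Put $x=\mathbf A^{-1}l_t$, so that $x^{\mathrm T}\mathbf Qx\le M\sigma^2(t)$ by (C7). By Lemma 3,
$$
cJ\le x^{\mathrm T}\mathbf Qh+\tau^2x^{\mathrm T}\mathbf Wh\le C\sigma(t)|h|+\tau|x|\,\|h\|\le C\sigma(t)J^{1/2-s_k}+C\tau J^{s_k+1}.
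$$
The last term is $o(J)$, which proves (26). By Lemma 4, it follows that $\sup_t|\widehat\sigma(t)/\sigma(t)-1|=O_p(n^{-3/20})$.

Given $\mathcal F$, the process $\zeta(t)=P_JG_k(t)/\sigma(t)$ is centred Gaussian with unit variance. By (26) and the maximal inequality, $E(\|\zeta\|_\infty\mid\mathcal F)\le C\sqrt{\log n}$ w.h.p. From (22), (23) and Lemma 4,
$$
\|T_k-\zeta\|_\infty=O_p\Big(\frac{J^{-\alpha}+\rho+n^{-1/2}\log n}{v_n}+\sqrt n\,\eta+n^{-c}\Big)=o_p\Big(\frac1{\sqrt{\log n}}\Big). \tag{27}
$$
The last step uses (11), which also forces $J$ to grow at least as a power of $n$. This proves (i).

Write $\widehat G=\widehat\Omega^{1/2}\mathbf z$, with an independent standard normal vector $\mathbf z$. Put
$$\widehat\zeta(t)=l_t^{\mathrm T}\widehat G/\widehat\sigma(t),\qquad\zeta'(t)=l_t^{\mathrm T}\Omega^{1/2}\mathbf z/\sigma(t).$$
We have $\|\widehat\Omega^{1/2}-\Omega^{1/2}\|_{\rm op}\le\|\widehat\Omega-\Omega\|_{\rm op}^{1/2}$. Hence (26), Lemma 4 and the maximal inequality give
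$$
\|\widehat\zeta-\zeta'\|_\infty=O_p(n^{-3/40}\sqrt{\log n}). \tag{28}
$$

Let $F$ be the distribution function of $\|\zeta\|_\infty$ given $\mathcal F$. It is also that of $\|\zeta'\|_\infty$ given $\mathcal F$ and the data. Let $\widehat F$ be the distribution function of $\|\widehat\zeta\|_\infty$ given the data. For a separable centred Gaussian process $\zeta$ with unit variance and bounded paths, Chernozhukov et al. (2014, Corollary 2.1) proved that
$$\sup_xP\{|\,\|\zeta\|_\infty-x|\le\epsilon\}\le4\epsilon(E\|\zeta\|_\infty+1).$$
Thus w.h.p. $F$ and $\widehat F$ are Lipschitz with constant $C\sqrt{\log n}$. By (28), $\sup|\widehat F-F|=o_p(1)$. By (27),
$$\widehat F(\|T_k\|_\infty)=F(\|\zeta\|_\infty)+o_p(1).$$
Whenever $F$ is continuous, $F(\|\zeta\|_\infty)$ is conditionally uniform on $[0,1]$. The coverage event contains $\{\widehat F(\|T_k\|_\infty)<1-\alpha_0\}$ and, for continuous $\widehat F$, is contained in $\{\widehat F(\|T_k\|_\infty)\le1-\alpha_0\}$. This proves (ii). The bound on the width follows from (26) and $\widehat Q_k(\alpha_0)=O_p(\sqrt{\log n})$. □
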